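# Weakly continuous extension of Lipschitz operators from convex bodies in $\ell_2$: the critical logarithmic exponent is 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgradient extragradient methods evaluate the operator of a variational inequality outside the feasible set. We ask how much regularity survives when a Lipschitz, sequentially weakly continuous operator on a bounded closed convex set $K$ in a Hilbert space is extended with its sequential weak continuity preserved. If the space is separable and $K$ has interior points, we construct an extension with modulus of continuity $O(t\sqrt{\log(1/t)})$. Conversely, for every such set $K$ that is not norm compact, with or without interior, and every modulus $\omega(t)=o(t\sqrt{\log(1/t)/\log\log(1/t)})$, some strongly monotone operator of this class has no such extension with modulus $O(\omega)$. Thus the exponent $1/2$ is optimal on every convex body in $\ell_2$, and Lipschitz extensions always exist exactly when $K$ is compact.

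**Key words and phrases.** Variational inequality, sequential weak continuity, Lipschitz extension, modulus of continuity, subgradient extragradient method.

## 1. Introduction

Throughout, $E$ is a real Hilbert space and $K\subset E$ is nonempty, bounded, closed and convex. We call $K$ a *convex body* if it has interior points. An operator $f:K\to E$ determines the problem

$$\text{(VIP)}\qquad \text{find }x^*\in K\text{ with }\langle f(x^*),y-x^*\rangle\ge0\quad\text{for all }y\in K.$$

Let $W(K)$ be the class of operators satisfying two conditions:

- **(C1)** $\|f(x)-f(y)\|\le L\|x-y\|$ on $K$ for some $L>0$;
- **(C2)** $f$ is *sequentially weakly continuous* (swc): $x_n\rightharpoonup x$ implies $f(x_n)\rightharpoonup f(x)$.

Both conditions are common in work on quasimonotone problems [8, 13]. Although (VIP) involves only points of $K$, the subgradient extragradient method [3] leaves $K$. Yotkaew, Rehman, Panyanak and Pakkaranang [13] state the Lipschitz condition on $K$ and weak continuity on all of $E$. Their step size estimates then apply the Lipschitz inequality to pairs $x_n\in E$, $y_n\in K$.

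An operator given on $K$ must therefore be extended. The usual extension $f\circ P_K$, where $P_K$ is the metric projection, preserves (C1) but can destroy (C2). For the unit ball of $\ell_2$, we have $e_1+e_n\rightharpoonup e_1$, while $P_K(e_1+e_n)\rightharpoonup e_1/\sqrt2$. The same sequence shows that the test operator $(5-\|x\|)x$ of [13, Example 4.1] is not swc, contrary to what is stated there. This suggests a question.

> *What is the best modulus of continuity that can be guaranteed for an swc extension of $f\in W(K)$?*

Without (C2), Kirszbraun's theorem [6] preserves the Lipschitz constant on arbitrary subsets. For bounded real-valued functions on weakly closed subsets of reflexive spaces, Matoušková [9] showed that Lipschitz continuity and weak continuity can be preserved together. For operators, the closest results I know are Benyamini's simultaneously continuous retractions [2] and their development by Kim and Lee [5]. On the ball of $\ell_2$, composition with the retraction of [5, Theorem 2.1] gives an swc extension with modulus $O(\sqrt t)$.

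We improve $\sqrt t$ to $t\sqrt{\log(1/t)}$ on every convex body in $\ell_2$ (Theorem 3.1). We also prove a lower bound, smaller only by a factor $\sqrt{\log\log(1/t)}$, on every noncompact $K$ (Theorem 3.2). In particular, the scalar theorem has an operator analogue on $K$ only when $K$ is compact.

Section 2 collects standard facts. Section 3 gives two constructions and their analysis. Section 4 treats the step size rules of [13] and shows that the interior assumption cannot simply be dropped.

## 2. Preliminaries

Write $s_+=\max\{s,0\}$, $K_\varepsilon=\{x:\operatorname{dist}(x,K)\le\varepsilon\}$, and

$$\omega_F(t)=\sup\{\|F(x)-F(x')\|:\|x-x'\|\le t\}.$$

Asymptotic statements about moduli refer to $t\to0$. Projections onto subspaces are orthogonal. The first lemma is elementary.

**Lemma 2.1.** *A uniform limit of swc maps is swc. A bounded map $\sum_k g_kb_k$, with $(b_k)$ orthonormal and each scalar function $g_k$ swc, is swc.*

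Hence $W(K)$ is a Banach space under the norm $\sup_K\|f\|+\operatorname{Lip}(f)$.

**Lemma 2.2** (open mapping theorem [11, Theorem 2.11]). *Let $T$ be a bounded linear map between Banach spaces. Either its range is meagre, or there is $C$ such that every $y$ has a preimage of norm at most $C\|y\|$.*

**Lemma 2.3** (Hilbert's inequality [4, Chapter IX]). *The matrix $(1/(a+b+1))_{a,b\ge0}$ has norm $\pi$ on $\ell_2$.*

## 3. Main results

We begin with the extension. It combines McShane's formula [10] with Whitney-type cutoffs [12], but each output coordinate has its own weakly continuous substitute for the distance to $K$.

Let $E$ have an orthonormal basis $(b_k)_{k\ge1}$, and let $\Pi_n$ project onto the span of its first $n$ vectors. Suppose that $B(0,r)\subset K\subset B(0,R)$, where $B$ denotes a closed ball and $r>0$. Let $f\in W(K)$ be $1$-Lipschitz with $f(0)=0$, and put $f_k=\langle f,b_k\rangle$.

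**Lemma 3.4.** *There is a subsequence $(P_n)$ of $(\Pi_n)$ such that*

$$\|\Pi_n(f(a)-f(a'))\|\le\|P_n(a-a')\|+R2^{-n}\qquad(a,a'\in K).\tag{3.1}$$

*Proof.* Fix $n$. Suppose that for every $N$ some pair $a_N,a_N'$ violates (3.1) with $\Pi_N$ in place of $P_n$. Along a subsequence, $a_N\rightharpoonup a$ and $a_N'\rightharpoonup a'$. Then $\Pi_N(a_N-a_N')\rightharpoonup a-a'$, and (C2) gives

$$\|\Pi_n(f(a)-f(a'))\|\ge\|a-a'\|+R2^{-n}.$$

This is impossible. So some $N$, and hence every larger $N$, works. ∎

**Construction 1 (The extension).**

**Step 1.** Let $p_n(x)=\min\{\lambda\ge0:P_nx\in\lambda P_nK\}$ and

$$d_k(x)=\sup_{j\ge0}\min\{(p_{j+k}(x)-1)_+,\,2^{-j}\}.$$

**Step 2.** For $j\ge0$, put $\lambda_j=1+2^{-j}$ and

$$u_{j,k}(x)=\inf_{a\in K}\{f_k(a)+\|P_{j+k}(x/\lambda_j-a)\|\}.$$

Set $v_{0,k}=u_{0,k}$, and $v_{j,k}=u_{j,k}-u_{j-1,k}$ for $j\ge1$.

**Step 3.** With $\chi_j(s)=\min\{1,(2-2^{j+1}s)_+\}$, define

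$$F^J(x)=\sum_{j=0}^J\sum_{k\ge1}\chi_j(d_k(x))\,v_{j,k}(x)\,b_k,\qquad F=\lim_{J\to\infty}F^J.$$

The gauges $p_n$ are weakly continuous, $(1/r)$-Lipschitz and nondecreasing in $n$. The functions $d_k$ have the same three properties, since each is a uniform limit of finite maxima. They vanish on $K$. Each $u_{j,k}$ is $1$-Lipschitz and depends on finitely many coordinates, so it is weakly continuous. The cutoff $\chi_j$ equals $1$ for $s\le2^{-j-1}$ and $0$ for $s\ge2^{-j}$.

The set $I_j(x)=\{k:d_k(x)<2^{-j}\}$ is an initial segment of $\mathbb N$. By Step 1,

$$m\in I_j(x)\ \Longrightarrow\ P_{j+m}x=\lambda_jP_{j+m}a\ \text{ for some }a\in K.\tag{3.2}$$

By (3.1), for $a\in K$,

$$P_{j+k}x=\lambda_jP_{j+k}a\ \Longrightarrow\ |u_{j,k}(x)-f_k(a)|\le R2^{-j-k}.\tag{3.3}$$

**Lemma 3.5.** *For $x,x'\in E$ and integers $j,J\ge0$,*

$$\Big(\sum_{k\in I_j(x)}v_{j,k}(x)^2\Big)^{1/2}\le3R2^{-j},\tag{3.4}$$

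$$\Big(\sum_{k\in I_j(x)\cap I_j(x'),\ k>J}|u_{j,k}(x)-u_{j,k}(x')|^2\Big)^{1/2}\le\|x-x'\|+2R2^{-J}.\tag{3.5}$$

*Proof.* In each case it suffices to bound the partial sum up to an arbitrary $m$ in the index set.

For (3.4), choose $a$ by (3.2). If $j\ge1$, the point $a'=\lambda_ja/\lambda_{j-1}$ lies in $K$, and $\|a-a'\|\le R2^{-j}$. For $k\le m$, apply (3.3) to $(j,a)$ and to $(j-1,a')$. Since $\sum_{k\ge1}4^{-k}=1/3$, we obtain the bound

$$\|f(a)-f(a')\|+\sqrt3\,R2^{-j}\le3R2^{-j}.$$

For $j=0$, the bound is $\|f(a)\|+R/\sqrt3\le3R$.

For (3.5), choose $a,a'$ by (3.2) for $x,x'$. As $m>J$, inequality (3.1) with $n=j+m$ gives

$$\|\Pi_m(f(a)-f(a'))\|\le\|x-x'\|+R2^{-J-1}.$$

The errors from (3.3), taken over $k>J$, add at most $2R2^{-J}/\sqrt3$. ∎

**Theorem 3.1.** *Let $E$ be separable and infinite-dimensional, and let $B(c,r)\subset K\subset B(c,R)$ with $r>0$. Every $L$-Lipschitz $f\in W(K)$ has a bounded swc extension $F:E\to E$ such that*

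$$\|F(x)-F(y)\|\le21L\frac Rr\|x-y\|\qquad(x\in E,\ y\in K),\tag{3.6}$$

$$\omega_F(t)\le50L\frac Rr\,t\sqrt{\log_2(r/t)}\qquad(0<t\le r/2).\tag{3.7}$$

*Proof.* We may assume that $c=0$, $f(0)=0$ and $L=1$. By (3.4), Construction 1 is well defined and

$$\|F\|\le6R,\qquad\|F-F^J\|\le3R2^{-J}.\tag{3.8}$$

Lemma 2.1 shows that $F$ is swc.

Let $y\in K$ and $\|x-y\|\le r2^{-J-1}$. Then $d_k(x)\le2^{-J-1}$ for all $k$, so $F^J(x)=\sum_ku_{J,k}(x)b_k$. Also $x/\lambda_J\in K$, and $\|x/\lambda_J-y\|\le\|x-y\|+R2^{-J}$. From (3.3) and (3.8),

$$\|F(x)-f(y)\|\le\|x-y\|+5R2^{-J}.\tag{3.9}$$

Taking $x=y$ and $J\to\infty$ proves that $F$ extends $f$.

For $0<t\le r/2$, let $J$ be the largest integer with $t\le r2^{-J-1}$. Then

$$2^{-J}<4t/r,\qquad1\le J+1\le\log_2(r/t).$$

Thus (3.9) gives (3.6) when $\|x-y\|=t\le r/2$. For larger distances, use $\|F(x)-f(y)\|\le7R$.

To prove (3.7), let $\|x-x'\|\le t$. Put $s_k=d_k(x)$, $s_k'=d_k(x')$ and $S=\{k:s_k\le s_k'\}$. For $k\in S$, summation by parts expresses the $k$th coordinate of $F^J(x)-F^J(x')$ as $\xi_k+\zeta_k$, where

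$$\xi_k=\sum_{j=0}^J\big(\chi_j(s_k)-\chi_j(s_k')\big)v_{j,k}(x),\qquad
\zeta_k=\sum_{j=0}^J\theta_{j,k}\big(u_{j,k}(x)-u_{j,k}(x')\big).$$

Here $\theta_{j,k}=\chi_j(s_k')-\chi_{j+1}(s_k')$ for $j<J$, and $\theta_{J,k}=\chi_J(s_k')$.

Since $s_k'-s_k\le t/r\le2^{-J-1}$, at most two terms of $\xi_k$ are nonzero. Each nonzero term has $k\in I_j(x)$. By (3.4),

$$\sum_{k\in S}\xi_k^2\le2\sum_{j=0}^J(2^{j+1}t/r)^2(3R2^{-j})^2=72(J+1)(Rt/r)^2.$$

The weights $\theta_{j,k}$ are nonnegative, have sum at most $1$ over $j$, and vanish unless $k\in I_j(x)\cap I_j(x')$. For $k\le J$, use $|\zeta_k|\le t$. For $k>J$, use convexity of the square and (3.5). This gives

$$\sum_{k\in S}\zeta_k^2\le Jt^2+(J+1)(t+2R2^{-J})^2\le82(J+1)(Rt/r)^2.$$

Interchanging $x$ and $x'$ handles the coordinates outside $S$. Hence

$$\|F^J(x)-F^J(x')\|\le25\sqrt{J+1}\,Rt/r.$$

By (3.8), the two tails add at most $24Rt/r$. This proves (3.7). ∎

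We now turn to the lower bound. Let $E$ be any Hilbert space, and let $K$ lie in its unit ball and fail to be norm compact. For $y\in K$ and $s>0$, define

$$A_y(s)=\inf_P\ \sup\{\|z-y\|:z\in K,\ \|P(z-y)\|\le s\},$$

where $P$ runs over the finite-rank projections. Enlarging $P$ does not increase the supremum. By convexity of $K$,

$$A_y(s)\le A_y(s')\le(s'/s)A_y(s)\qquad(s\le s').\tag{3.10}$$

In particular, $A_y$ is continuous. Also $A_y\le2$. The next lemma is the only geometric information about $K$ that we need.

**Lemma 3.6.** *There is $\kappa>0$, depending only on $K$, with the following property. For every $M\ge1$, there are $y\in K$ and $s_1>s_0:=\kappa M^{-9}$ such that*

$$A_y(s_0)\le s_1,\qquad A_y(s_1)\ge Ms_1.$$

*Proof.* By noncompactness, there are $\alpha>0$ and $x_i\rightharpoonup x_0$ in $K$ with $\|x_i-x_0\|\ge\alpha$ for $i\ge1$. Since $\liminf\|x_i-y\|\ge\alpha$ for every $y$,

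$$A_y(s)\ge\alpha\quad\text{whenever }s>\|x_0-y\|.\tag{3.11}$$

Put $\eta=\alpha/(5M^3)<1$ and $\kappa=\alpha^3/1000$, so that $s_0=\eta^3/8$. Let $Z=\{y\in K:A_y(s_0)\le\eta\}$.

*Claim: for every $x\in K$ and finite-rank $P$, some $y\in Z$ satisfies $\|P(y-x)\|\le\eta$.*

Let $h(z)=\|z\|^2-(2/\eta)\|P(z-x)\|$, and choose $y\in K$ with $h(y)\ge\sup_Kh-\eta^2/4$. Since $h(x)\ge0$ and $\|y\|\le1$, we have $\|P(y-x)\|\le\eta$. Let $P'$ project onto $P(E)+\mathbb Ry$. If $z\in K$ and $\|P'(z-y)\|\le s_0$, then

$$\|z-y\|^2=\|z\|^2-\|y\|^2-2\langle y,z-y\rangle\le\frac{2s_0}\eta+\frac{\eta^2}4+2s_0\le\eta^2.$$

So $y\in Z$, which proves the claim.

It remains to find $y\in Z$ and $s_1\ge\eta$ with $A_y(s_1)\ge Ms_1$. Suppose there are none, and take any $y\in Z$. By (3.11) with $s=5M^2\eta$, the distance $D=\|x_0-y\|$ is at least $5M^2\eta$.

Put $u=(x_0-y)/D$. Since $A_y(3\eta)<3M\eta$, there is a finite-rank $P$ with $Pu=u$ such that

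$$z\in K,\quad\|P(z-y)\|\le3\eta\ \Longrightarrow\ \|z-y\|\le3M\eta.$$

Apply the claim to $y+2\eta u\in K$ and this $P$. We obtain $y'\in Z$ with $\langle y'-y,u\rangle\ge\eta$ and $\|y'-y\|\le3M\eta$. Therefore

$$\|x_0-y'\|^2\le D^2-2D\eta+9M^2\eta^2\le D^2-M^2\eta^2.$$

This fixed decrease can be repeated indefinitely, which is absurd. ∎

The next construction places sawtooth functions of different scales in orthogonal directions, a device familiar from metric embeddings [1]. On $K$, at most one scale is active at any point. Weak continuity will force any extension to carry all the scales along a single segment.

**Construction 2 (An obstruction with $n$ scales).**

**Step 0.** Put $\Lambda=32n$, $N=n+1$ and $Q=8\Lambda N$. Apply Lemma 3.6 with $M=Q^n$, and write $\sigma_n=s_0=\kappa Q^{-9n}$. Translate so that $y=0$, and write $A=A_0$.

**Step 1.** By continuity, choose $\sigma_n\le\delta_1<\dots<\delta_n=s_1$ with $A(\delta_m)=Q^{m-n}A(s_1)$. Put $\tau_m=A(\delta_m)/(4N)$. Then

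$$\tau_{m+1}=Q\tau_m,\qquad\Lambda\delta_n\le\tau_1\le1,\qquad\delta_n\le2Q^{-n}.\tag{3.12}$$

**Step 2.** By (3.10), $A(\Lambda\delta_m)<2\Lambda A(\delta_m)=Q\tau_m$. Choose one finite-rank $P$ such that, for all $m\le n$,

$$x\in K,\quad\|Px\|\le\Lambda\delta_m\ \Longrightarrow\ \|x\|\le Q\tau_m.\tag{3.13}$$

**Step 3.** Choose orthonormal vectors $e_0$ and $e_{m,i}$, for $1\le m\le n$ and $i\ge1$, in $\ker P$ with

$$\operatorname{dist}(2N\tau_1e_0,K)\le\delta_1,\qquad\operatorname{dist}(2N\tau_me_{m,i},K)\le\delta_m.\tag{3.14}$$

They can be chosen one at a time. Let $P'$ project onto the span of $P(E)$ and the vectors already chosen. There is $z\in K$ with $\|P'z\|\le\delta_m\le A(\delta_m)/4$ and $\|z\|\ge3A(\delta_m)/4$. Shrink $z$ towards $0$ until $\|z-P'z\|=A(\delta_m)/2=2N\tau_m$, and normalize $z-P'z$.

**Step 4.** Let $a_m$ be the integer power of $2$ in $(\Lambda\delta_m/2,\Lambda\delta_m]$, and let $w_m(t)=\operatorname{dist}(t,2a_m\mathbb Z)$. For $x\in E$, define

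$$g_{m,i}(x)=\Big(\min\Big\{w_m(\langle x,e_0\rangle),\ \Lambda\delta_m-\|Px\|,\ \langle x,e_{m,i}\rangle-\tau_m,\ \min_{l<i}\big(\tau_m-\langle x,e_{m,l}\rangle\big)\Big\}\Big)_+,$$

omitting the last entry when $i=1$. On $K$, set $f^{(n)}=\sum_{m,i}g_{m,i}e_{m,i}$.

**Lemma 3.7.** *The operator $f^{(n)}$ is swc, $1$-Lipschitz and bounded by $1$. Let $\varepsilon\ge2Q^{-n}$, and suppose that an swc extension $F:K_\varepsilon\to E$ of $f^{(n)}$ satisfies*

$$\|F(x)-F(x')\|\le C\max\{\|x-x'\|,\sigma_n\}\qquad(x,x'\in K_\varepsilon).$$

*Then $C\ge\sqrt n/2$.*

*Proof.* Suppose that $x\in K$ and $g_{m,i}(x)>0$. Then $\langle x,e_{m,i}\rangle>\tau_m$, so $g_{m,l}(x)=0$ for $l>i$. By (3.12) and (3.13), all functions with first index greater than $m$ also vanish at $x$. Thus at most one $g_{m,i}$ is positive at each point of $K$. Hence $\|f^{(n)}\|\le a_n\le1$, and $f^{(n)}$ is swc by Lemma 2.1.

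Each $g_{m,i}$ is $1$-Lipschitz, so it suffices to check the Lipschitz inequality when two different functions $g,g'$ are positive at $x,x'$, respectively. Let $z$ be the first zero of $g$ on the segment from $x$ to $x'$. The function $g'$ vanishes before $z$, and hence at $z$. Therefore

$$\|f^{(n)}(x)-f^{(n)}(x')\|\le g(x)+g'(x')\le\|x-z\|+\|z-x'\|=\|x-x'\|.$$

Now consider $F$. We may assume $C\le n$. For indices $i_1,\dots,i_n$ and $0\le t\le a_n$, put

$$\Gamma_m(t)=te_0+\sum_{k=1}^m2\tau_ke_{k,i_k}.$$

This is a convex combination of $0$ and $m+1$ of the vectors in (3.14), the latter with weights at most $1/N$. Hence $\operatorname{dist}(\Gamma_m(t),K)\le\delta_m\le\varepsilon$.

Since $w_m\le a_m\le\Lambda\delta_m\le\tau_m$, we have $g_{m,i_m}(\Gamma_m(t))=w_m(t)$. Comparing both $F$ and $g_{m,i_m}$ with their values at the nearest point of $K$ gives

$$|\langle F(\Gamma_m(t)),e_{m,i_m}\rangle-w_m(t)|\le(C+1)\delta_m\le a_m/8.\tag{3.15}$$

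Let $T$ be the finite grid $a_1\mathbb Z\cap[0,a_n]$. With the earlier indices fixed, $\Gamma_m(t)\rightharpoonup\Gamma_{m-1}(t)$ as $i_m\to\infty$. We can therefore choose the indices successively so that

$$|\langle F(\Gamma_m(t))-F(\Gamma_{m-1}(t)),e_{k,i_k}\rangle|\le\frac{a_1}{8n}\qquad(1\le k<m,\ t\in T).$$

Together with (3.15), this shows that $\varphi_m(t)=\langle F(\Gamma_n(t)),e_{m,i_m}\rangle$ is within $a_m/4$ of $w_m(t)$ on $T$.

The grid $T$ contains all multiples of $a_m$ in $[0,a_n]$, and $w_m$ alternates there between $0$ and $a_m$. So each $\varphi_m$ has variation at least $a_n/2$ along $T$. Sum over consecutive points $t,t'\in T$. Since $a_1\ge\sigma_n$, the Cauchy–Schwarz and Bessel inequalities yield

$$\frac{na_n}2\le\sum_{t,t'}\sum_{m=1}^n|\varphi_m(t')-\varphi_m(t)|\le\sqrt n\sum_{t,t'}\|F(\Gamma_n(t'))-F(\Gamma_n(t))\|\le C\sqrt n\,a_n.$$

Thus $C\ge\sqrt n/2$. ∎

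**Theorem 3.2.** *Let $K$ be a bounded closed convex subset of a Hilbert space, and suppose that $K$ is not norm compact. Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with*

$$\omega(t)=o\left(t\sqrt{\frac{\log(1/t)}{\log\log(1/t)}}\right).$$

*The operators that have, for some $\varepsilon>0$, an swc extension $F:K_\varepsilon\to E$ with $\omega_F=O(\omega)$ form a meagre subset of $W(K)$. In particular, some strongly monotone, hence quasimonotone, operator in $W(K)$ has no such extension.*

*Proof.* A dilation does not affect the hypothesis on $\omega$, so we may assume that $K$ lies in the unit ball. Fix $\varepsilon>0$. Let $V_\varepsilon$ be the Banach space of swc maps $F:K_\varepsilon\to E$ with finite norm

$$\sup\|F\|+\operatorname{Lip}(F|_K)+\sup_{t>0}\frac{\omega_F(t)}{\omega(t)}.$$

A uniformly continuous map on a bounded convex set is bounded, so $V_\varepsilon$ contains every extension to $K_\varepsilon$ described in the theorem.

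Suppose that the restriction map $V_\varepsilon\to W(K)$ has nonmeagre range. By Lemma 2.2, the operators $f^{(n)}$ have extensions $F_n\in V_\varepsilon$ with norms at most some $C_0$. Dividing a segment into pieces of length at most $\sigma_n$ gives

$$\|F_n(x)-F_n(x')\|\le\frac{2C_0\,\omega(\sigma_n)}{\sigma_n}\max\{\|x-x'\|,\sigma_n\}.$$

Since $Q=256n(n+1)$, we have $\log(1/\sigma_n)\sim18n\log n$. Hence $\omega(\sigma_n)/\sigma_n=o(\sqrt n)$, which contradicts Lemma 3.7 for large $n$.

The range is therefore meagre. Taking the union over $\varepsilon=1/j$ proves the first assertion. The ball of radius $1/2$ about the identity in $W(K)$ consists of strongly monotone operators, so Baire's theorem gives the second. ∎

**Corollary 3.1.** *Let $K$ be a convex body in $\ell_2$ and let $\gamma\ge0$. Every $f\in W(K)$ has an swc extension to $\ell_2$ with modulus $O(t\log^\gamma(1/t))$ if and only if $\gamma\ge1/2$.*

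*Proof.* For $\gamma\ge1/2$, use Theorem 3.1. For $\gamma<1/2$, use Theorem 3.2 with $\omega(t)=t\log^\gamma(e+1/t)$. ∎

**Corollary 3.2.** *For a nonempty bounded closed convex set $K$ in a Hilbert space $E$, the following are equivalent:*

1. *$K$ is norm compact.*
2. *There is a Lipschitz swc retraction of $E$ onto $K$.*
3. *Every $f\in W(K)$ has a Lipschitz swc extension to $E$.*

*Proof.* Let $K$ be compact and $x_n\rightharpoonup x$. If a subsequence of $P_Kx_n$ converges to $q$, we can pass to the limit in $\langle x_n-P_Kx_n,y-P_Kx_n\rangle\le0$, for $y\in K$, and obtain $q=P_Kx$. Thus $P_K$ is swc, and 1 implies 2. Composition shows that 2 implies 3. Theorem 3.2 with $\omega(t)=t$ shows that 3 implies 1. ∎

## 4. Illustrations

**Example 4.1 (Self-adaptive step sizes).** Let $K$ and $f$ be as in Theorem 3.1, and run either algorithm of [13] with the extension $F$. Problem (VIP), and any quasimonotonicity on $K$, are unchanged. Since $y_n\in K$, inequality (3.6) gives

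$$\frac{\mu(\|x_n-y_n\|^2+\|z_n-y_n\|^2)}{2\langle F(x_n)-F(y_n),z_n-y_n\rangle}\ge\frac{\mu r}{21LR}$$

whenever the denominator is positive. Both step size rules of [13] therefore satisfy $\rho_n\ge\min\{\rho_1,\mu r/(21LR)\}$. This bound is available even though, by Theorem 3.2, a generic $f$ has no extension that is both globally Lipschitz and swc. We make no claim here about convergence of the iterates.

**Example 4.2 (A set without interior).** *There are a bounded closed convex $K\subset\ell_2$ and a strongly monotone $f\in W(K)$ with the following property. For every swc extension $F:\ell_2\to\ell_2$, there are $x^n\in\ell_2$ and $y^n\in K$ with*

$$\|x^n-y^n\|\to0,\qquad\liminf_n\|F(x^n)-F(y^n)\|\ge1/8.$$

Thus neither uniform continuity nor an estimate of type (3.6) is possible. The construction uses the logarithmic loss known from triangular truncation [7].

*The building block.* Fix $n$, and put $H_l=\sum_{k=1}^l1/k$ and $h=H_n$. Let $\mathcal T$ be the set of binary strings of length at most $n$. In $E_n=\ell_2(\mathcal T)\oplus\ell_2(\mathcal T\times\mathbb N)$, let $K^n$ consist of the nonnegative pairs $(p,z)$ with

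$$p_\varnothing\le1,\qquad p_{\nu0}+p_{\nu1}\le p_\nu\quad(|\nu|<n),\qquad\sum_iz_{\nu,i}\le4hp_\nu.$$

This set is closed and convex, contains $0$, and lies in $B(0,6h\sqrt n)$. Let $e_{\nu,i}$ be the unit vectors of the second summand. With $\psi(s)=\min\{1,(4s-2)_+\}$, define

$$q_\nu(p)=\sum_{\nu'\text{ beginning with }\nu0}\frac{\psi(p_{\nu'})}{|\nu'|-|\nu|},\qquad
G_n(p,z)=\sum_{\nu,i}\min\{q_\nu(p),(z_{\nu,i}-3h)_+\}\,e_{\nu,i}.$$

Along a segment in $K^n$, only finitely many terms are nonzero, and they are piecewise affine. A nonzero term requires $p_\nu>3/4$, and there is at most one for each $\nu$. Away from finitely many break points, the derivative of $q_\nu$ involves only strings $\nu'$ with $1/2<p_{\nu'}<3/4$.

The strings with $p>1/2$ form a chain along which $p$ is nonincreasing. So there is $l$ such that all the strings $\nu$ just described have length at most $l$, and all the strings $\nu'$ have length greater than $l$. Put $a=l-|\nu|$ and $b=|\nu'|-l-1$ in Lemma 2.3. The derivative of $G_n$ along the segment then has norm at most $4\pi\|\dot p\|+\|\dot z\|$. Hence $G_n$ is $13$-Lipschitz. It is swc by Lemma 2.1, and $G_n(0)=0$.

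*Testing an extension.* Let $F:E_n\to E_n$ be an swc extension of $G_n$. Start with $\nu_0=\varnothing$ and $i_0=1$, and write $z^m=4h\sum_{k=0}^me_{\nu_k,i_k}$. For $m<n$, put $\nu_{m+1}=\nu_m0$ if

$$\langle F(0,z^m),e_{\nu_m,i_m}\rangle\le H_{n-m}/2,$$

and put $\nu_{m+1}=\nu_m1$ otherwise. By weak continuity, choose $i_{m+1}$ so large that each coordinate $(\nu_k,i_k)$ of $F$, for $k\le m$, changes by at most $1/(4n)$ from $(0,z^m)$ to $(0,z^{m+1})$.

Let $p$ be the indicator of the resulting chain. Put $x=(0,z^n)$ and $y=(p,z^n)\in K^n$. For $m<n$, the coordinate $(\nu_m,i_m)$ of $G_n(y)$ is $H_{n-m}$ in the first case and $0$ in the second. In both cases it differs from that of $F(x)$ by at least $H_{n-m}/2-1/4\ge H_{n-m}/4$. Since $H_l\ge lh/n$,

$$\|x-y\|=\sqrt{n+1},\qquad\|F(x)-F(y)\|\ge\frac14\Big(\sum_{l=1}^nH_l^2\Big)^{1/2}\ge\frac{h\sqrt n}8.$$

*Assembling the blocks.* Scale the domain and range of $G_n$ by $1/(h\sqrt n)$, keeping the same names. In the Hilbert sum $\bigoplus_nE_n\cong\ell_2$, put

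$$K=\{x:x_n\in K^n\text{ for all }n,\ \|x\|\le6\},\qquad G(x)=(G_n(x_n))_n.$$

Then $G$ is $13$-Lipschitz and swc. Any swc extension of $G$, restricted to $E_n$ and projected onto $E_n$, extends $G_n$. It therefore changes by at least $1/8$ between two points at distance at most $\sqrt2/H_n$, one of which lies in $K$. The strongly monotone operator $f=G+14\,\mathrm{Id}$ has the stated property. ∎

## Conclusion

On every convex body in $\ell_2$, Lipschitz swc operators have swc extensions with modulus $O(t\sqrt{\log(1/t)})$. No smaller power of the logarithm suffices on any noncompact bounded closed convex set. The exponent is thus determined, but a factor $\sqrt{\log\log(1/t)}$ between the upper and lower bounds is not resolved here.

## References

[1] P. Assouad, Plongements lipschitziens dans $\mathbb R^n$, *Bull. Soc. Math. France* 111 (1983), 429–448.

[2] Y. Benyamini, *Simultaneously continuous retractions on the unit ball of a Banach space*; results quoted from [5].

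[3] Y. Censor, A. Gibali and S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, *J. Optim. Theory Appl.* 148 (2011), 318–335.

[4] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

[5] S. K. Kim and H. J. Lee, Simultaneously continuous retraction and Bishop–Phelps–Bollobás type theorem, arXiv:1308.1638.

[6] M. D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, *Fund. Math.* 22 (1934), 77–108.

[7] S. Kwapień and A. Pełczyński, The main triangle projection in matrix spaces and its applications, *Studia Math.* 34 (1970), 43–68.

[8] H. Liu and J. Yang, Weak convergence of iterative methods for solving quasimonotone variational inequalities, *Comput. Optim. Appl.* 77 (2020), 491–508.

[9] E. Matoušková, Extensions of continuous and Lipschitz functions, *Canad. Math. Bull.* 43 (2000), 208–217.

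[10] E. J. McShane, Extension of range of functions, *Bull. Amer. Math. Soc.* 40 (1934), 837–842.

[11] W. Rudin, *Functional Analysis*, 2nd ed., McGraw-Hill, 1991.

[12] H. Whitney, Analytic extensions of differentiable functions defined in closed sets, *Trans. Amer. Math. Soc.* 36 (1934), 63–89.

[13] P. Yotkaew, H. ur Rehman, B. Panyanak and N. Pakkaranang, Halpern subgradient extragradient algorithm for solving quasimonotone variational inequality problems, *Carpathian J. Math.* 38 (2022), 249–262.
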